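# Robust Estimation of Gaussian Signals With Completely Unknown Covariance Under a Minimax MSE–Ratio Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $K$ independent complex Gaussian vectors of length $m$, whose common covariance is completely unknown. They are observed through a known matrix $\mathbf H$ of full column rank, in Gaussian noise of known covariance $\mathbf C_w$. The criterion is the worst-case ratio between the mean-squared error (MSE) of an arbitrary estimator and that of the Wiener filter that knows the covariance. Only covariances with nearly zero Wiener error are excluded. We define an effective dimension $m_e\ge m$ of the channel and let $K\to\infty$ with $m_e/K\to\gamma\in(0,\infty)$. We show that a single estimator attains an explicit ratio $\rho(\gamma)$, whatever the rank, eigenvalues and eigenvectors of the covariance. For $\gamma\ge2$ we have $\rho(\gamma)=1+\gamma$, and this is the exact minimax ratio for every channel. For $\gamma<2$, $\rho(\gamma)$ is given by a cubic equation, and it is exact when $\mathbf H^*\mathbf C_w^{-1}\mathbf H$ is proportional to the identity. In that case the price of not knowing the covariance at $K=m$ is $9/4$. For other channels with $\gamma<2$, we determine the excess of the minimax ratio over one up to a universal constant.

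## 1 Introduction

The Wiener filter requires the covariance of the signal, which usually has to be inferred from the same noisy data that are to be filtered. It is natural to ask how many decibels this must cost.

Eldar and Merhav [1] proposed the corresponding design criterion: minimize the worst-case ratio between the MSE of the estimator and that of the Wiener filter. As in their work on the difference regret [2], they considered linear estimators. They assumed that the signal covariance shares known eigenvectors with $\mathbf H^*\mathbf C_w^{-1}\mathbf H$, and that its eigenvalues lie in known intervals. In their experiments, however, the eigenvectors and the intervals are both estimated from the data. The resulting nonlinear procedure improves on the plug-in filter, but is not covered by their theory.

Here we apply the ratio criterion to the whole procedure. The estimator is any function of $K$ independent noisy snapshots, and nothing is known about the covariance. We seek a counterpart, for Wiener filtering, of the Reed–Mallett–Brennan rule of adaptive beamforming [3]. That rule assumes separate training data, as does the analysis of learned linear denoisers in [4]. Our estimator has none.

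Several lines of work bear on this problem.

- The Efron–Morris estimator [5] approaches the best linear estimator up to an additive term, for every quadratic loss [6]. This term is at least of order $m^2/K$ per snapshot, so it does not bound the ratio for signals of low rank.
- For white channels, singular value thresholding satisfies oracle inequalities whose constants are not sharp [7]. The worst-case MSE of soft thresholding under a rank constraint is known exactly [8].
- The optimal shrinkage of singular values and its exact error are known when the rank and the eigenvalues stay fixed as the dimension grows [9, 10]. The closest work is [11], which extends this to linearly transformed signals with generic eigenvectors.
- At the other extreme, optimal shrinkage is known for a given limiting spectrum [12, 13], with an error term $o(m)$.

The Wiener error can be of any order up to the dimension, so the ratio criterion requires a bound that is sharp in the relative sense at all ranks at once. It also requires control of every alignment between the signal and the channel.

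We prove such a bound for complex Gaussian signals, when $K$ grows in proportion to an effective dimension of the channel. One estimator has an MSE that is asymptotically at most a weighted sum of rank-one errors, one for each eigenvalue of the whitened signal covariance. This gives the exact minimax ratio for white channels at every proportion, and for all channels when $K$ is at most half the effective dimension. In the remaining cases we obtain the order of the excess ratio, but not its exact value.

The proof has two main steps. The first shows that the error per signal component can only grow when the signal is diluted with pure noise components. The second reduces an arbitrary channel to a white channel of larger dimension, by appending artificial observations.

Section 2 states the problem. Section 3 presents the main theorem and proves the lower bounds. Section 4 analyzes spectral estimators, and Section 5 combines them to prove the upper bound. Examples are given in Section 6.

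## 2 Problem Formulation

Vectors and matrices are set in boldface, $(\cdot)^*$ is the conjugate transpose, $\mathbf Y_i$ is the $i$th row of $\mathbf Y$, and $a_+=\max(a,0)$. All Gaussian variables are zero-mean and circularly symmetric. Convergence of measures is weak convergence.

We observe
$$\mathbf y_k=\mathbf H\mathbf x_k+\mathbf w_k,\qquad 1\le k\le K, \tag{1}$$
where $\mathbf H$ is a known $n\times m$ matrix of rank $m$, and all the $\mathbf x_k$ and $\mathbf w_k$ are independent and Gaussian. The noise covariance $\mathbf C_w>0$ is known, and the signal covariance $\mathbf C_x\ge0$ is unknown. The error is $K^{-1}\sum_kE\|\hat{\mathbf x}_k-\mathbf x_k\|^2$, where each $\hat{\mathbf x}_k$ may depend on all the observations.

Let $\mathbf A=\mathbf H^*\mathbf C_w^{-1}\mathbf H$. The vector $\mathbf A^{-1/2}\mathbf H^*\mathbf C_w^{-1}\mathbf y_k$ equals $\mathbf A^{1/2}\mathbf x_k$ plus white noise, and the rest of $\mathbf y_k$ is independent noise. Thus (1) is equivalent to the $m\times K$ model
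$$\mathbf Y=\mathbf X+\mathbf Z, \tag{2}$$
where $\mathbf Z$ has independent standard entries, and the columns of $\mathbf X$ have the arbitrary covariance $\mathbf C=\mathbf A^{1/2}\mathbf C_x\mathbf A^{1/2}$. We multiply all errors by the largest eigenvalue $\|\mathbf A\|$ of $\mathbf A$. The errors of an estimator and of the Wiener filter become
$$\mathrm{MSE}=\frac1KE\,\mathrm{Tr}\big(\mathbf W(\hat{\mathbf X}-\mathbf X)(\hat{\mathbf X}-\mathbf X)^*\big),\qquad \mathrm{MSE}^o=\mathrm{Tr}\big(\mathbf W(\mathbf I-\mathbf P)\big),$$
where $\mathbf W=\|\mathbf A\|\mathbf A^{-1}\ge\mathbf I$ and $\mathbf P=(\mathbf I+\mathbf C)^{-1}$. These two matrices need not commute. The *effective dimension* is
$$m_e=\mathrm{Tr}(\mathbf W)=\|\mathbf A\|\,\mathrm{Tr}(\mathbf A^{-1})\ge m .$$
We call the channel *white* if $\mathbf W=\mathbf I$, in which case $m_e=m$.

The minimax ratio is
$$\mathcal R_K=\inf_{\hat{\mathbf X}}\ \sup_{\mathbf C:\ \mathrm{MSE}^o\ge1/K}\ \frac{\mathrm{MSE}}{\mathrm{MSE}^o}. \tag{3}$$
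Some floor on $\mathrm{MSE}^o$ is necessary. Without it, a finite ratio would force zero error at $\mathbf C=0$, and hence $\hat{\mathbf X}=0$. The floor in (3) excludes only signals whose total signal-to-noise ratio (SNR) $\mathrm{Tr}(\mathbf C)$ is $O(1/K)$.

Throughout, an eigenvalue $p$ of $\mathbf P$, its SNR $\ell$ and its Wiener error $b$ are related by
$$p=\frac1{1+\ell},\qquad b=1-p,$$
with or without subscripts.

## 3 The Minimax Ratio

For $\gamma>0$, define
$$r(\ell)=1+\ell-\frac{(\ell^2-\gamma)_+^2}{\ell^2(\ell+\gamma)},\qquad f(p)=b\,r(\ell),\qquad \rho(\gamma)=\sup_{\ell>0}r(\ell). \tag{4}$$
For $\ell\ge\sqrt\gamma$,
$$r(\ell)=1+\gamma+\gamma\,\frac{(2-\gamma)\ell^2-\gamma}{\ell^2(\ell+\gamma)} .$$
Thus $r\ge1$, and $f$ is continuous on $[0,1]$ with $f(0)=1+\gamma$ and $f(1)=0$. Differentiation gives
$$\rho(\gamma)=\begin{cases}1+\gamma, & \gamma\ge2;\\[1mm] 1+\gamma+\dfrac{2\gamma(2-\gamma)}{3\ell_*+2\gamma}, & \gamma<2,\end{cases} \tag{5}$$
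where $\ell_*$ is the unique positive root of $(2-\gamma)\ell^3=3\gamma\ell+2\gamma^2$.

**Theorem 1.** *In the model (1), let $K\to\infty$, and let $m$, $n$, $\mathbf H$ and $\mathbf C_w$ depend on $K$ in any way such that $m_e/K\to\gamma\in(0,\infty)$. Then*
$$1+\max\{\gamma,\sqrt\gamma/16\}\le\liminf\mathcal R_K\le\limsup\mathcal R_K\le\rho(\gamma).$$
*In particular, if $\gamma\ge2$, then $\mathcal R_K\to1+\gamma$ for every channel. If the channel is white, then $\mathcal R_K\to\rho(\gamma)$ for every $\gamma$.*

Since $\rho(\gamma)\le1+\gamma+1.09\sqrt\gamma$, the excess ratio is of order $\gamma+\sqrt\gamma$ for every channel.

We collect some random matrix facts in Section 3.1 and prove the lower bounds in Section 3.2. The upper bound follows from Theorem 2 in Section 5.

### 3.1 Large Sample Covariance Matrices

Consider (2) with $N$ rows and $\mathbf P=\mathrm{diag}(p_1,\dots,p_N)$. Put
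$$\mathbf S=\frac1K\mathbf Y\mathbf Y^*,\qquad \mu_K=\frac1K\sum_{i=1}^N\delta_{p_i},$$
and let $\hat\nu$ be the empirical eigenvalue distribution of the $K\times K$ matrix $\mathbf Y^*\mathbf Y/K$.

We call a finite measure $\mu$ on $[0,1]$ *regular* if $\mu(\{0\})<1$. For $t>0$, the equation
$$tq+\int\frac{q}{p+q}\,d\mu(p)=1 \tag{6}$$
has a positive root exactly when $\mu$ is regular. We denote this root by $q_\mu(t)$, and set $q_\mu(t)=0$ otherwise. The left side of (6) is strictly increasing in $q$, so the root is unique and $q_\mu(t)$ is continuous in $\mu$.

The next lemma is a version of the results of [14, 12] that allows unbounded covariances.

**Lemma 1.** *There are probability measures $\nu_\mu$ and, for regular $\mu$, $\nu_{\mu,p}$ on $[0,\infty]$, depending continuously on their subscripts, such that*
$$\int\frac{d\nu_\mu(\lambda)}{t+\lambda}=q_\mu(t),\qquad \int\frac{t\,d\nu_{\mu,p}(\lambda)}{t+\lambda}=\frac p{p+q_\mu(t)} .$$
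*If $\mu_K\to\mu$, then $\hat\nu$ lies in any given neighborhood of $\nu_\mu$, except with probability exponentially small in $K$. If $\mu$ is also regular, then for every continuous $g$ on $[0,\infty]$,*
$$\max_i\Big|E\,g(\mathbf S)_{ii}-\int g\,d\nu_{\mu,p_i}\Big|\to0 .$$

*Proof.* Fix $t$ and let
$$\hat q=\int\frac{d\hat\nu}{t+\lambda},\qquad \mathbf G_i=\Big(t\mathbf I+\frac1K\sum_{j\ne i}\mathbf Y_j^*\mathbf Y_j\Big)^{-1},\qquad q_i=\frac{p_i}K\mathbf Y_i\mathbf G_i\mathbf Y_i^* .$$
The Schur complement formula, followed by a sum over $i$, gives
$$t\,[(t\mathbf I+\mathbf S)^{-1}]_{ii}=\frac{p_i}{p_i+q_i},\qquad 1-t\hat q=\frac1K\sum_i\frac{q_i}{p_i+q_i}. \tag{7}$$
Deleting a row changes $\hat q$ by at most $1/(tK)$. By the bounded differences inequality, $\hat q$ concentrates exponentially around its mean. Since $\sqrt{p_i}\,\mathbf Y_i$ is standard and independent of $\mathbf G_i$, we also have $E|q_i-E\hat q|^2=O(1/K)$, uniformly in $i$.

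Let $q$ be a limit point of $E\hat q$. If $q>0$, then (7) yields (6). If $q=0$, then (7) yields $\mu([0,\delta])\ge1$ for every $\delta>0$. In both cases $q=q_\mu(t)$.

The convergence statements now follow for the functions $t/(t+\lambda)$. Together with the constants, these span a dense subspace of $C[0,\infty]$, which gives the general case and the continuity. The measures exist as limits of the expected spectral measures. For $\nu_{\mu,p}$, use an additional row with $p_i\to p$. ∎

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf S$, with unit eigenvectors $\mathbf u_j$, and put $\lambda_+=(1+\sqrt\gamma)^2$. We rely on the following result [15].

**Lemma 2.** *Let $N/K\to\gamma$ and $\mathbf C=\mathbf a\mathbf a^*$, with $\|\mathbf a\|^2=\ell$ fixed. Then, in probability, $\hat\lambda_2\to\lambda_+$. If $\ell\le\sqrt\gamma$, then $\hat\lambda_1\to\lambda_+$. If $\ell>\sqrt\gamma$, then*
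$$\hat\lambda_1\to\lambda_\ell=(1+\ell)\Big(1+\frac\gamma\ell\Big),\qquad \frac{|\mathbf a^*\mathbf u_1|^2}{\ell}\to c_\ell=\frac{1-\gamma/\ell^2}{1+\gamma/\ell}.$$

For $\ell\le\sqrt\gamma$ we set $\lambda_\ell=\lambda_+$ and $c_\ell=0$. Direct substitution shows that
$$f(p)=\ell-b^2c_\ell^2\lambda_\ell,\qquad c_\ell\lambda_\ell=(1+\ell)\frac{d\lambda_\ell}{d\ell}. \tag{8}$$
The first expression is the rank-one error of [9, 10]. Write $\nu_p=\nu_{\gamma\delta_1,p}$. By the two lemmas, for $p>0$ this measure has mean $1+\ell$ and is carried by $[0,\lambda_+]$, apart from an atom of mass $c_\ell$ at $\lambda_\ell$.

Finally, suppose that $\mu$ has finite support in $(0,1]$, and let $\omega(z)=\int(z-\lambda)^{-1}d\nu_\mu(\lambda)$. Analytic continuation from $z=-t$ gives
$$z=\zeta(\omega):=\frac1\omega+\int\frac{d\mu(p)}{p-\omega},\qquad \int\frac{z\,d\nu_{\mu,p}(\lambda)}{z-\lambda}=\frac p{p-\omega}. \tag{9}$$
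For $\mu=\gamma\delta_1$ we have $\omega(\lambda_+)=1/(1+\sqrt\gamma)$. Hence $\nu_p$ has no atom at $\lambda_+$ when $\ell>\sqrt\gamma$.

### 3.2 The Lower Bounds

We prove the lower bounds of Theorem 1 in three stages. Choose coordinates in which $\mathbf W$ is diagonal and $W_{11}=1$. In each stage $\mathbf C=\mathbf a\mathbf a^*$ with a random $\mathbf a$, so that $\mathbf X=\mathbf a\boldsymbol\xi$ for a standard Gaussian row $\boldsymbol\xi$. The Wiener estimate and its error are
$$\frac{\mathbf a\mathbf a^*\mathbf Y}{1+\|\mathbf a\|^2},\qquad \mathrm{MSE}^o=\frac{\mathbf a^*\mathbf W\mathbf a}{1+\|\mathbf a\|^2}.$$
Our priors satisfy the floor in (3) for large $K$, so $\mathcal R_K$ is at least the Bayes error divided by $E(\mathrm{MSE}^o)$. When $\|\mathbf a\|^2=\ell$ is fixed, the likelihood of $\mathbf a$ is proportional to
$$\exp\big(\|\mathbf a^*\mathbf Y\|^2/(1+\ell)\big). \tag{10}$$

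*The bound $1+\gamma$.* Let $a_1\ge1$ be fixed, and let $a_2,\dots,a_m$ be independent Gaussian variables of variance $t$. Revealing $\mathbf a$ shows that the error per entry in the first row is at least $E[a_1^2/(1+\|\mathbf a\|^2)]$. Revealing $\boldsymbol\xi$ instead shows that the error per entry in any other row is at least
$$\frac1KE\frac{t\|\boldsymbol\xi\|^2}{1+t\|\boldsymbol\xi\|^2}.$$
Let $a_1\to\infty$, so that $E(\mathrm{MSE}^o)\to1$, and then let $t\to\infty$. We obtain $\mathcal R_K\ge1+(m_e-1)/K$ for every $K\ge2$.

*The bound $1+\sqrt\gamma/16$.* Let $\ell=\frac12\sqrt{m_e/K}$ and $t=\ell/m_e$, so that $tK\ell=1/4$. Take $a_i=\pm\sqrt t$ with independent uniform signs for $i\ge2$, and choose $a_1>0$ so that $\|\mathbf a\|^2=\ell$. Then $\mathrm{MSE}^o\le2b$.

By orthogonality, $\mathrm{MSE}-\mathrm{MSE}^o$ is the weighted error in estimating the Wiener estimate. The $i$th row of the latter is $(a_i\boldsymbol\eta+t\mathbf Y_i)/(1+\ell)$, where $\boldsymbol\eta=\sum_{j\ne i}a_j\mathbf Y_j$. Reveal all $a_j$ with $j\ne i$. By (10), the sign of $a_i$ has posterior variance $1-\tanh^2T$, where
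$$T=\frac{2\sqrt t}{1+\ell}\,\mathrm{Re}(\mathbf Y_i\boldsymbol\eta^*).$$
Given $\mathbf a$, both the absolute value of the mean of $T$ and its variance equal $1/(2+2\ell)+o(1)$. Hence $ET^2\le3/4+o(1)$. Also, $\|\boldsymbol\eta\|^2/K-\ell(1+\ell)\to0$ in mean. The excess error in row $i$ is therefore at least
$$\frac t{K(1+\ell)^2}E\big[\|\boldsymbol\eta\|^2(1-\tanh^2T)\big]\ge tb\,\big(\tfrac14-o(1)\big).$$
Multiplying by $m_e-1$ and dividing by $2b$ gives $\ell/8-o(1)$, which tends to $\sqrt\gamma/16$.

*The white channel.* Fix $\ell>\sqrt\gamma$, and let $\mathbf a$ be uniform on the sphere $\|\mathbf a\|^2=\ell$, so that $\mathrm{MSE}^o=b$. The posterior (10) is invariant under phase changes of the coordinates $\mathbf u_j^*\mathbf a$. Therefore
$$E(\mathbf a\mathbf a^*|\mathbf Y)=\ell\sum_j\alpha_j\mathbf u_j\mathbf u_j^*,\qquad \sum_j\alpha_j=1,$$
and the Bayes error is $\ell-b^2E\sum_j\hat\lambda_j\alpha_j^2$.

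When two coordinates are exchanged, (10) favors the arrangement that puts the larger modulus on the larger eigenvalue. Hence $\alpha_1\ge\alpha_2\ge\cdots$, and $\sum_{j\ge2}\hat\lambda_j\alpha_j^2\le\hat\lambda_1\alpha_2$. Since $\hat\lambda_2\to\lambda_+$ and $\nu_p$ has no atom there, Lemma 1 gives $E\alpha_2\to0$. By Lemma 2, $\alpha_1\to c_\ell$ in probability. The second moment of $\hat\lambda_1$ is bounded, so the Bayes error tends to $f(p)$ by (8). Thus $\liminf\mathcal R_K\ge r(\ell)$, and the supremum over $\ell>\sqrt\gamma$ is $\rho(\gamma)$. ∎

## 4 The Error of Spectral Estimators

We continue in the setting of Section 3.1. A *spectral estimator* has the form
$$\hat{\mathbf X}=\mathbf Y-\psi(\mathbf S)\mathbf Y, \tag{11}$$
where $\psi$ is a smooth real function of compact support on $[0,\infty)$. Its error covariance is diagonal, by symmetry under sign changes of the rows. Using $E(\mathbf Z|\mathbf Y)=\mathbf P\mathbf Y$, as in [5], we find that the error per entry in row $i$ is
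$$e_i=1+E\,g(\mathbf S)_{ii}+2b_iE\,h(\mathbf S)_{ii},\qquad h=\lambda\psi,\quad g=\lambda\psi^2-2\lambda\psi. \tag{12}$$
If $\mu_K$ tends to a regular $\mu$, then $e_i=e_{\mu,\psi}(p_i)+o(1)$ uniformly in $i$, where
$$e_{\mu,\psi}(p)=1+\int\lambda(\psi^2-2p\psi)\,d\nu_{\mu,p}$$
is jointly continuous in $(\mu,p)$. We define
$$M(\mu)=\inf_\psi\int e_{\mu,\psi}\,d\mu,\qquad f_\epsilon(p)=f(p)+\epsilon b .$$

### 4.1 Signals of Low Effective Rank

When $\sum_ib_i=o(K)$, an error of $o(1)$ in each row is too large for our purpose. The next proposition has errors proportional to the $b_i$.

**Proposition 1.** *For all $\gamma,\epsilon>0$ there is a $\psi$ such that, whenever $\mu_K\to\gamma\delta_1$, the following hold for all large $K$:*
$$\sum_ie_i\le\sum_if_\epsilon(p_i)+K^{-2}, \tag{13}$$
$$e_i\le e_j+f_\epsilon(p_i)\quad\text{for all }i,j\text{ with }p_j=1. \tag{14}$$

*Proof.* Write $\varphi=1-\psi$ and $\varphi_\ell=\varphi(\lambda_\ell)$. The gain $bc_\ell$ tends to $0$ as $\ell\downarrow\sqrt\gamma$, and is $1-O(1/\ell)$ as $\ell\to\infty$. We can therefore choose $\psi$ so that $\varphi$ vanishes on a neighborhood of $[0,\lambda_+]$, and $\lambda_\ell(\varphi_\ell-bc_\ell)^2\le\epsilon b/2$ for all $\ell$. By (8),
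$$\tilde f(p):=\ell+\lambda_\ell(\varphi_\ell^2-2bc_\ell\varphi_\ell)\le f(p)+\epsilon b/2 .$$
Since $g=\lambda\varphi^2-\lambda$ and $h=\lambda-\lambda\varphi$, the description of $\nu_p$ and (8) give
$$2b\int h\,d\nu_p=2\ell-2bc_\ell\lambda_\ell\varphi_\ell,\qquad \int_p^1\frac{dp'}{p'}\int\lambda g'\,d\nu_{p'}=\lambda_\ell\varphi_\ell^2-\ell. \tag{15}$$

To prove (13), start from pure noise and lower the parameters from $1$ to $p_i$, one row at a time. Differentiating the trace gives
$$E\,\mathrm{Tr}\,g(\mathbf S)=E_0\mathrm{Tr}\,g(\mathbf S)+\sum_i\int_{p_i}^1E[\mathbf Sg'(\mathbf S)]_{ii}\,\frac{dp}p . \tag{16}$$
Here $E_0$ refers to pure noise, and each integrand refers to the intermediate model in which row $i$ has parameter $p$. All intermediate measures tend to $\gamma\delta_1$, so Lemma 1 applies to them uniformly.

We claim that the integrands, including the factor $1/p$, are uniformly bounded. Since $\lambda g'=O(1/(1+\lambda))$, it suffices by (7), with $t=1$, to bound $E(1/q_i)$. All but $o(K)$ of the rows $j\ne i$ have $p_j\ge1/2$. Let $T$ be the sum of $\|\mathbf Y_j\|^2/K$ over those rows, so that $ET\le2N$. For large $K$, at least $K/2$ eigenvalues of $\mathbf G_i$ are at least $(1+4T/K)^{-1}$. Thus $K(1+4T/K)q_i$ dominates a gamma variable of shape $\lceil K/2\rceil$ that is independent of $T$. This proves the claim.

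The integrands in (16) are bounded, and converge uniformly on each interval $[\delta,1]$. Hence the $i$th integral equals the second expression in (15) up to $o(b_i)$, uniformly in $i$. Summing (12) now gives
$$\sum_ie_i=E_0\mathrm{Tr}\big(\mathbf S\varphi(\mathbf S)^2\big)+\sum_i\big(\tilde f(p_i)+o(b_i)\big).$$
The first term is exponentially small, by Gaussian concentration of $\|\mathbf Z\|/\sqrt K$ around $\sqrt{\lambda_+}$. This proves (13).

We turn to (14). By Lemma 1, with $\ell=\ell_i$,
$$e_i=\ell+c_\ell\lambda_\ell(\varphi_\ell^2-2b\varphi_\ell)+o(1)\le\tilde f(p_i)+o(1).$$
This suffices when $\ell_i\ge\sqrt\gamma$, because $b_i$ is then bounded below.

For $\ell_i<\sqrt\gamma$ and $i\ne j$, give row $i$ the variance $e^x$, and put
$$D(x)=E\big[g(\mathbf S)_{ii}-g(\mathbf S)_{jj}\big],\qquad 0\le x\le\log(1+\sqrt\gamma).$$
Then $D(0)=0$ by symmetry, and $D(x)\to1-e^x$ uniformly by Lemma 1.

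The second derivative of $D$ is uniformly bounded. To see this, let $\mathbf T=(\mathbf I+\mathbf S)^{-1}$, and let $\boldsymbol\Pi$ be the projection on coordinate $i$. Then
$$\frac{d\mathbf T}{dx}=-\tfrac12\big[\mathbf T\boldsymbol\Pi(\mathbf I-\mathbf T)+(\mathbf I-\mathbf T)\boldsymbol\Pi\mathbf T\big],$$
so the first two derivatives of $\mathbf T$ are bounded in norm. We can write $g(\mathbf S)=\tilde g(\mathbf T)$, with $\tilde g$ smooth and of compact support on $\mathbb R$. Differentiating the Fourier representation of $\tilde g(\mathbf T)$ twice gives the bound.

Uniform convergence and bounded second derivatives imply that $D'(x)\to-e^x$ uniformly. Hence $D(\log(1+\ell_i))=-\ell_i+o(b_i)$. By (12) and (15), $e_i-e_j=\ell_i+o(b_i)$. Since $f(p_i)=\ell_i$ in this range, (14) follows. ∎

### 4.2 Signals of Arbitrary Rank

We now show that the sum of the rank-one errors remains an upper bound when the rank is proportional to the dimension.

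**Proposition 2.** *If $\mu$ is regular and has total mass $\gamma>0$, then $M(\mu)\le\int f\,d\mu$.*

*Proof.* We first compute $M$ for measures of finite support. We then reduce the proposition to a monotonicity statement, and finally prove that statement.

*Stage 1: a formula for $M$.* Let $\mu$ have finite support in $(0,1]$ and mass $\gamma\ne1$. We use the following facts [16]. The function $\omega$ extends continuously from the lower half-plane to $\lambda>0$, with values $\omega=u+iv$, $v\ge0$. The measure $\nu_\mu$ consists of an atom $(1-\gamma)_+$ at zero and the density $v/\pi$. This density is supported on finitely many intervals, which lie in $[(1-\sqrt\gamma)^2,\lambda_+/\min p]$.

By (9), $\omega$ avoids $0$ and the atoms of $\mu$. It is a continuous algebraic function of $\lambda$, hence locally absolutely continuous. A dot will denote $d/d\lambda$.

On the set $\{v>0\}$, let $d\kappa=d\mu(p)/|p-\omega|^2$. Take imaginary parts in $\lambda=\zeta(\omega)$ and in $\lambda\omega=\omega\zeta(\omega)$, and expand $\int|p-\omega|^2d\kappa=\gamma$. This gives
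$$\int d\kappa=\frac1{|\omega|^2},\qquad\int p\,d\kappa=\lambda,\qquad\int p^2d\kappa=\gamma-1+2\lambda u=:\lambda\psi_\mu(\lambda). \tag{17}$$
In particular, $0\le\psi_\mu\le1$. Stieltjes inversion in (9) gives $\lambda\,d\nu_{\mu,p}=pv\,d\lambda/(\pi|p-\omega|^2)$ for each atom $p$ of $\mu$. Therefore
$$\int e_{\mu,\psi}\,d\mu=M(\mu)+\frac1\pi\int\lambda(\psi-\psi_\mu)^2v\,d\lambda,\qquad M(\mu)=\gamma-\frac1\pi\int\lambda\psi_\mu^2v\,d\lambda. \tag{18}$$
The function $\psi_\mu$ is the optimal shrinkage of the inverse covariance found in [12].

Let $\Xi(z)=\frac43z\omega^3+2(\gamma-1)\omega^2$. On $\{v>0\}$,
$$\lambda\psi_\mu^2v=(\gamma-1)^2v/\lambda+\tfrac43\lambda v^3+\mathrm{Im}\,\Xi .$$
The function $\Xi$ is $O(z^{-2})$ at infinity. Near zero we have $\omega=(1-\gamma)_+/z-\sigma+O(z)$, where $\sigma=\pi^{-1}\int(v/\lambda)\,d\lambda$, and substitution shows that $\Xi$ has no residue there. Hence $\int\mathrm{Im}\,\Xi\,d\lambda=0$, and
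$$M(\mu)=\gamma-(\gamma-1)^2\sigma-Q,\qquad Q=\frac4{3\pi}\int\lambda v^3d\lambda. \tag{19}$$
A formula of this type is known for additive rectangular denoising [17].

*Stage 2: reduction.* We need a regularity estimate, of the kind used by Biane for free convolutions [18]. On $\{v>0\}$, put $\eta=\omega/(p-\omega)$. Then $\int|\eta|^2d\mu=1$ and $\int\eta\,d\mu=\lambda\omega-1$. The Cauchy–Schwarz inequality gives $\lambda|\omega|\le1+\sqrt\gamma$, so that $\lambda\psi_\mu\le\lambda_+$. It also gives
$$\mathrm{Re}\big(-\omega^2\zeta'(\omega)\big)=1-\mathrm{Re}\int\eta^2d\mu=2\int(\mathrm{Im}\,\eta)^2d\mu\ge\frac{2\lambda^2v^2}\gamma. \tag{20}$$
Since $\dot\omega=1/\zeta'(\omega)$, the quantity $v^2|\dot\omega|$ is bounded on compact subsets of $(0,\infty)$, uniformly over measures of bounded mass. So $v^3$ and $v^3\omega$ are uniformly Lipschitz there.

Suppose that measures $\mu^{(k)}$ as in Stage 1 tend to a regular $\mu$. We claim that
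$$M(\mu)\le\liminf M(\mu^{(k)}). \tag{21}$$
Pass to a subsequence attaining the lower limit. By the Arzelà–Ascoli theorem, we may assume that $v^{(k)}\to v$ locally uniformly, and that $\psi_{\mu^{(k)}}$ tends to some $\psi_\infty$ on $\{v>0\}$. Take $\psi$ supported in $[1/T,T]$. The part of the first integral on the right of (18) outside this interval is $O(1/T)$, uniformly in $k$. The part inside tends to $\pi^{-1}\int_{1/T}^T\lambda(\psi-\psi_\infty)^2v\,d\lambda$, which a suitable $\psi$ makes arbitrarily small. Since $\int e_{\mu,\psi}\,d\mu$ is continuous in $\mu$, (21) follows.

As $f$ is jointly continuous in $(\gamma,p)$, it suffices to treat $\mu$ as in Stage 1. We dilute it by setting
$$\mu_s=(1-s)\gamma\delta_1+s\mu,\qquad0<s<1 .$$
By a diagonal argument, (13) holds for all large $K$ whenever $\mu_K$ lies in some fixed neighborhood of $\gamma\delta_1$. Letting $\mu_K\to\mu_s$ gives $M(\mu_s)\le s\int f_\epsilon\,d\mu$ for small $s$. In view of (21) as $s\uparrow1$, it remains to prove that *$M(\mu_s)/s$ is nonincreasing.*

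Let $Q_0=\min(1,\gamma)^2$, and apply (19) to $\mu_s$:
$$\frac{M(\mu_s)}s=\frac{\gamma-Q_0-(\gamma-1)^2\sigma(s)}s+\frac{Q_0-Q(s)}s. \tag{22}$$
If $\gamma<1$, expanding (9) at $z=0$ gives $(1-\gamma)\sigma=\int p\,d\mu_s$, and the first term of (22) is constant. If $\gamma>1$, then (9) at $z=0$ gives $\int\sigma/(p+\sigma)\,d\mu_s=1$, so $\sigma(s)$ is nonincreasing. Multiplying this equation by $1+\sigma$ shows that the first term of (22) equals
$$(\gamma-1)\int\frac{\sigma(s)(1-p)}{p+\sigma(s)}\,d\mu,$$
which is nonincreasing. For the second term, we show that $Q$ is locally Lipschitz and that
$$sQ'(s)-Q(s)+Q_0\ge0\quad\text{for almost every }s. \tag{23}$$

*Stage 3: proof of (23).* All quantities now refer to $\mu_s$, which has an atom at $1$. Let $[\underline\lambda,\overline\lambda]$ be the smallest closed interval containing $\{v>0\}$. On this interval define
$$R_0=\lambda|\omega|^2,\qquad R_1=\lambda|1-\omega|^2,\qquad\theta_0=\arg\omega,\qquad\theta_1=\arg(1-\bar\omega).$$
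The angles lie in $[0,\pi]$, and are the base angles of the triangle with vertices $0$, $1$ and $\omega$. We need three properties.

(a) *On each interval of $\{v>0\}$, $R_0$ is nonincreasing, $R_1$ is nondecreasing, and $1-R_0\ge(\gamma-R_1)_+$.*

By (17), $R_0\le1$ and $R_1-R_0=\gamma-1+\lambda(1-\psi_{\mu_s})\ge\gamma-1$, which gives the inequality. For $j=0,1$, let $k_j=(\omega-j)\zeta'(\omega)/\lambda$. Then
$$\lambda\frac{\dot R_j}{R_j}=1+2\,\mathrm{Re}\frac1{k_j}=\frac{|1+k_j|^2-1}{|k_j|^2}.$$
Now $\lambda(1+k_j)$ is the derivative of $(\omega-j)\zeta(\omega)$ with respect to $\omega$, so
$$\lambda(1+k_0)=\int\frac{p\,d\mu_s}{(p-\omega)^2},\qquad\lambda(1+k_1)=\frac1{\omega^2}-\int\frac{(1-p)\,d\mu_s}{(p-\omega)^2}.$$
By (17) and the triangle inequality, $|1+k_0|\le1\le|1+k_1|$.

(b) *In each gap between intervals of the support, $\theta_0=\theta_1=0$ and $R_1$ is increasing.*

In a gap $\omega$ is real and decreasing, so it suffices to show that $\xi=1/\omega$ exceeds $1$. The real part of $\xi$ increases in the gaps and, by (20), on $\{v>0\}$. Suppose that $\xi=\xi_0<1$ at a point of a gap. There $\zeta'(\omega)<0$, which means that $\int(1-p\xi_0)^{-2}d\mu_s<1$. At any earlier point with $v>0$ we have $|1-p\xi|>1-p\xi_0>0$, and therefore $\int|1-p\xi|^{-2}d\mu_s<1$. This contradicts the first identity in (17).

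(c) *At $\overline\lambda$, $(\theta_0,\theta_1)=(0,0)$. At $\underline\lambda$, $(\theta_0,\theta_1)$ equals $(\pi,0)$ if $\gamma>1$, and $(0,\pi)$ if $\gamma<1$.*

Recall that $\omega$ never equals $0$ or $1$. To the right of $\overline\lambda$ it is positive and tends to $0$. On $(0,\underline\lambda)$ it is negative if $\gamma>1$, and it decreases from $+\infty$ if $\gamma<1$.

We next express the three terms of (23) as integrals over $[\underline\lambda,\overline\lambda]$. Let
$$F(\theta)=\frac2\pi\int_0^\theta\sin^2\theta'\,d\theta'\in[0,1].$$
By (c),
$$Q_0=-\int dF(\theta_0)-\gamma^2\int dF(\theta_1). \tag{24}$$
Put $y=\sqrt\lambda\,v=\sqrt{R_j}\sin\theta_j$ and $x_j=\sqrt{R_j}\cos\theta_j$. Then $x_0+x_1=\sqrt\lambda$ and $x_j\,dy-y\,dx_j=R_j\,d\theta_j$. Since $y$ vanishes at both endpoints, integration by parts gives $\int y^3dx_j=-\frac34\int y^2R_j\,d\theta_j$. Hence
$$Q=\frac8{3\pi}\int y^3(dx_0+dx_1)=-\int R_0^2\,dF(\theta_0)-\int R_1^2\,dF(\theta_1). \tag{25}$$

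To compute $Q'$, note that the measures $v\,d\lambda$ and $\lambda\psi_{\mu_s}v\,d\lambda$ on $(0,\infty)$ depend continuously on $s$, by Lemma 1. With the equicontinuity of Stage 2, this shows that $v^3$ and $v^3\omega$ are jointly continuous in $(s,\lambda)$. On $\{v>0\}$, implicit differentiation of (9) gives
$$s\,\partial_s\omega=-\Big(\lambda-\frac1\omega-\frac\gamma{1-\omega}\Big)\dot\omega,\qquad\text{so that}\qquad s\,\partial_sv=-\lambda\dot v+\dot\theta_0+\gamma\dot\theta_1 .$$
By (17), $|\omega|^{-2}\le\lambda/\min p$ and $(1-s)\gamma|1-\omega|^{-2}\le\lambda$. Thus $v^2\partial_sv$ is bounded, locally uniformly in $s$. It follows that $v^3$ and $Q$ are locally Lipschitz in $s$, and that we may differentiate under the integral for almost every $s$. Integration by parts gives $-\frac4\pi\int\lambda^2v^2dv=2Q$, and so
$$sQ'=\frac4\pi\int\lambda v^2\,s\,\partial_sv\,d\lambda=2Q+2\int R_0\,dF(\theta_0)+2\gamma\int R_1\,dF(\theta_1). \tag{26}$$

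Combining (24)–(26) completes two squares. After one more integration by parts,
$$\begin{aligned}sQ'-Q+Q_0&=-\int(1-R_0)^2dF(\theta_0)-\int(\gamma-R_1)^2dF(\theta_1)\\&=\Big[F(\theta_0)(1-R_0)^2+F(\theta_1)(\gamma-R_1)^2\Big]_{\lambda=\underline\lambda}\\&\qquad+\int F(\theta_0)\,d(1-R_0)^2+\int F(\theta_1)\,d(\gamma-R_1)^2 .\end{aligned}$$
Let $\Delta=(\gamma-R_1(\underline\lambda))_+$. By (a) and (c), the bracket is at least $\Delta^2$. By (a) and (b), the first integral is nonnegative. Finally, $R_1$ is nondecreasing on the whole interval, so the total decrease of $(\gamma-R_1)^2$ is at most $\Delta^2$. The last integral is therefore at least $-\Delta^2$. This proves (23), and with it the proposition. ∎

## 5 The Minimax Ratio Estimator

We return to the model (2) with $m$ rows and an arbitrary $\mathbf W$. Fix $0<\epsilon<1$, and suppose for now that $m/K\to\beta\in[0,\gamma]$. In this section $\mu_K$ and $\hat\nu$ are formed from the $m$ observed rows only. Let $\mathcal M$ be the compact set of measures of mass $\beta$ on $[0,1]$.

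Put $N=\lceil m_e\rceil+1$. A *padded estimator* is computed in three steps:

1. Append to $\mathbf Y$ a total of $N-m$ independent artificial Gaussian rows, with prescribed variances of at least one.
2. Apply (11) to the resulting $N\times K$ matrix.
3. Keep the first $m$ rows.

The choice $\psi=0$ gives $\hat{\mathbf X}=\mathbf Y$.

A padded estimator commutes with unitary transformations of the observed rows. We may therefore analyze it in the eigenbasis of $\mathbf C$, where its error covariance is diagonal. In that basis,
$$\mathrm{MSE}=\sum_{i\le m}W_{ii}e_i,\qquad W_{ii}\ge1,\qquad\sum_{i\le m}W_{ii}=m_e .$$
The weights $W_{ii}$ are unknown, since they depend on the eigenvectors of $\mathbf C$. The artificial rows will stand in for the excess weights $W_{ii}-1$.

A *rule* is a finite convex combination of padded estimators, whose coefficients and functions $\psi$ do not depend on $K$. We call it *good at* $\mu\in\mathcal M$ if, for every sequence of covariances with $\mu_K\to\mu$ and all large $K$,
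$$\mathrm{MSE}\le\sum_{i\le m}W_{ii}f_\epsilon(p_i)+K^{-2}=\mathrm{Tr}\big(\mathbf Wf_\epsilon(\mathbf P)\big)+K^{-2}. \tag{27}$$

**Proposition 3.** *For every $\mu\in\mathcal M$ there is a rule that is good at $\mu$. The rule $\hat{\mathbf X}=\mathbf Y$ is good at every $\mu$ that is not regular.*

*Proof.* If $\mu$ is not regular, then $\int f\,d\mu\ge f(0)=1+\gamma$. The right side of (27) is then at least $(1+\gamma-o(1))K$, whereas $\hat{\mathbf X}=\mathbf Y$ has error $m_e=(\gamma+o(1))K$.

If $\mu=\beta\delta_1$, pad with pure noise and use the function $\psi$ of Proposition 1. All artificial rows have the same error $e_N$. By (14),
$$\sum_{i\le m}W_{ii}e_i\le\sum_{i\le m}e_i+(m_e-m)e_N+\sum_{i\le m}(W_{ii}-1)f_\epsilon(p_i).$$
The first two terms add up to at most $\sum_{i\le N}e_i$, and (13) gives (27).

In the remaining case $\int b\,d\mu>0$. Let $\mathcal T$ be the compact convex set of measures of mass $\gamma-\beta$ on $[0,1]$. We claim that for each $\tau\in\mathcal T$ there is a padded estimator with $e_i=e(p_i)+o(1)$ uniformly in $i$, where $e$ is continuous and
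$$\int(e-f_\epsilon)\,d(\mu+\tau)<0. \tag{28}$$
If $\mu+\tau$ is regular, choose the artificial rows so that their parameters have limiting measure $\tau$, and apply Proposition 2 to $\mu+\tau$. Otherwise take $\psi=0$, for which $e=1$ and the left side of (28) is at most $-1$.

With $e$ held fixed, (28) remains true when $\tau$ is varied slightly. Hence there are finitely many such functions $e^{(1)},\dots,e^{(k)}$, one of which satisfies (28) at each $\tau$. The corresponding left sides of (28) map $\mathcal T$ onto a compact convex subset of $\mathbb R^k$ that misses the nonnegative orthant. A separating hyperplane gives a convex combination $\bar e$ of the $e^{(j)}$ that satisfies (28) for *all* $\tau\in\mathcal T$.

Take the same convex combination of the estimators. By convexity of the loss,
$$\mathrm{MSE}\le\sum_iW_{ii}\,\bar e(p_i)+o(K).$$
Every limit point of $K^{-1}\sum_iW_{ii}\delta_{p_i}$ has the form $\mu+\tau$ with $\tau\in\mathcal T$. Thus (28) implies (27). ∎

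It remains to select the rule from the data. By a diagonal argument, the set of $\mu\in\mathcal M$ at which a given rule is not good is closed. The image of this set under the continuous map $\mu\mapsto\nu_\mu$ is therefore closed as well.

This map sends exactly the measures that are not regular to $\delta_\infty$. It is one-to-one on the regular measures, because (6) determines $\int(p+q)^{-1}d\mu$ for $q$ in an interval. By Proposition 3, every probability measure on $[0,\infty]$ therefore has an open neighborhood $U$, and an associated rule, such that the rule is good at all $\mu$ with $\nu_\mu\in U$.

Choose a finite subcover $U_1,\dots,U_J$, with rules $\hat{\mathbf X}_j$, and a continuous partition of unity with $\mathrm{supp}\,\chi_j\subset U_j$. Our estimator is
$$\hat{\mathbf X}=\sum_{j=1}^J\chi_j(\hat\nu)\,\hat{\mathbf X}_j. \tag{29}$$
The artificial randomness can be removed by taking the conditional expectation given $\mathbf Y$, which does not increase the MSE. The performance of (29) is summarized in the following theorem.

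**Theorem 2.** *Under the assumptions of Theorem 1, there are estimators, not depending on $\mathbf C_x$, and numbers $\epsilon_K\to0$, such that for all large $K$ and every $\mathbf C_x\ge0$,*
$$\mathrm{MSE}\le(1+\epsilon_K)\,\mathrm{Tr}\big(\mathbf Wf(\mathbf P)\big)+2K^{-2}\le(1+\epsilon_K)\,\rho(\gamma)\,\mathrm{MSE}^o+2K^{-2}. \tag{30}$$

*Proof.* Consider (29) along a sequence of covariances with $\mu_K\to\mu$. By Lemma 1, the following holds outside an event of exponentially small probability. If $\nu_\mu\notin\mathrm{supp}\,\chi_j$, then $\chi_j(\hat\nu)=0$. For every other $j$, we have $\chi_j(\hat\nu)\le\chi_j(\nu_\mu)+\epsilon/J$.

For these other $j$, the rule $\hat{\mathbf X}_j$ is good at $\mu$. Since the loss is convex and nonnegative, the contribution to the MSE outside the exceptional event is at most $1+\epsilon$ times the right side of (27).

Each function $\lambda\psi^2$ is bounded, so $\|\hat{\mathbf X}-\mathbf X\|_F\le\|\mathbf Z\|_F+O(K)$ regardless of $\mathbf C$. By the Cauchy–Schwarz inequality, the exceptional event contributes an exponentially small amount. Since $f_\epsilon\le(1+\epsilon)f$, we obtain, for large $K$,
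$$\mathrm{MSE}\le(1+\epsilon)^2\,\mathrm{Tr}\big(\mathbf Wf(\mathbf P)\big)+2K^{-2}.$$

This bound holds uniformly in $\mathbf C$, because any sequence of violations would have a subsequence along which $\mu_K$ converges. Likewise, every subsequence of the models has a further subsequence along which $m/K$ converges. Hence, for each $\epsilon$, an estimator satisfying the bound exists for all large $K$. Letting $\epsilon$ decrease slowly with $K$ proves the first inequality in (30). The second follows from $f(p)\le\rho(\gamma)(1-p)$. ∎

Dividing (30) by $\mathrm{MSE}^o\ge1/K$ gives $\limsup\mathcal R_K\le\rho(\gamma)$, which completes the proof of Theorem 1. The argument uses compactness, and gives no rate for $\epsilon_K$.

## 6 Examples of the Minimax Ratio

Consider first $\mathbf y_k=\mathbf x_k+\mathbf w_k$ in white noise, so that $\gamma=\lim m/K$. Evaluating (5) gives the following limits of the minimax ratio.

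| $K/m$ | 100 | 10 | 2 | 1 | 1/2 | 1/4 |
|---|---|---|---|---|---|---|
| Minimax ratio | 1.110 | 1.356 | 1.840 | 9/4 | 3 | 5 |
| Loss in dB | 0.45 | 1.32 | 2.65 | 3.52 | 4.77 | 6.99 |
| Least favorable SNR | 0.126 | 0.427 | 1.137 | 2 | $\infty$ | $\infty$ |

Asymptotically, about $1.47m$ snapshots are necessary and sufficient for a ratio of $2$, or 3 dB. The least favorable signal has rank one and a uniformly random direction. Its SNR is finite exactly when $K/m>1/2$.

Suppose that it is also known that $\mathbf C\le U\mathbf I$, for some fixed $U>\sqrt\gamma$. This is a band model as in [1], but with unknown eigenvectors. The first inequality in (30) and the last stage of Section 3.2 show that the minimax ratio tends to $\max_{\ell\le U}r(\ell)$.

For comparison, the plug-in estimator applies the gain $(1-1/\hat\lambda_j)_+$ to each sample eigenvector. On a fixed rank-one signal, its output has energy of order $K$ per snapshot, by Lemma 1. The energy of the signal and the Wiener error stay bounded. Its worst-case ratio therefore grows at least linearly in $K$.

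Finally, let $\mathbf H$ be circular convolution with the filter $(1,0.4,0.2,0.1)$ used in [1], again in white noise. Then $m_e/m$ tends to the maximum of the squared frequency response times the average of its reciprocal, which is about $2.89\times1.164\approx3.36$. For $K=m$ we are in the range $\gamma\ge2$, so the limiting minimax ratio is exactly $1+\gamma\approx4.36$, or 6.4 dB.

For channels that are not white and have $\gamma<2$, the exact value remains open. Numerical evaluation of (5) shows that the bounds $1+\gamma$ and $\rho(\gamma)$ then differ by at most about 1 dB.
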